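# The Asymptotic Price of Assigning Tasks Before the Demand in Linearly Separable Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user wants $L$ linear combinations of $K$ subfunction outputs, and each of $N$ servers can compute $M$ of the outputs. Namboodiri, Peter, Malak and Elia allow the task assignment to depend on the requested combinations. We ask what rate is possible when the assignment is fixed first and must then serve every demand without error. Coding is linear and without subpacketization, and the number of messages sent by each server may depend on the demand.

We determine the optimal worst-case rate within a factor $1\pm\varepsilon$, over every field, whenever $L,M\ge c$ and $c\le NM/K\le e^{M/c}$, where $c=O(\varepsilon^{-10})$. It is $LK/(L+M)$ if $K\ge 2L+M$, and
$$L+(K-L)\Big(\frac{K-M}{K+M}\Big)^2$$
otherwise. Thus a constant number of copies of each dataset is asymptotically as good as a subexponential number. Over large or infinite fields, the asymptotic loss against a demand-dependent assignment is zero in the first regime. It is at most a factor $9/8$ in the second, and this factor is attained.

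**Index Terms:** Coded distributed computation, linearly separable functions, demand-agnostic assignment, matrix factorization, covering designs.

## I. Introduction

In distributed computation of linearly separable functions, the assignment of datasets to servers limits the messages that the servers can form. Namboodiri, Peter, Malak and Elia [1] design the assignment together with the messages. Their Scheme 1 reads the assignment off invertible submatrices of the demand matrix and achieves the rate $\min\{K,L\lceil K/(L+M-1)\rceil\}$. Their Scheme 2 uses an assignment that does not depend on the demand, but it needs $M\ge K/2$ and its rate is at least $LK/M$.

The distinction matters when datasets are placed once and queried many times. It also changes the role of the number of servers. With $K/M$ servers the assignment must be disjoint, and the rate is $\min\{K,LK/M\}$. With $\binom KM$ servers, every possible assignment can be installed in advance and nothing is lost. We ask what happens between these extremes.

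For large $L$ and $M$, the answer is a long plateau. The rate approaches the value
$$
\bar R(K,L,M)=\begin{cases}\dfrac{LK}{L+M}, & K\ge 2L+M,\\[3mm] L+(K-L)\Big(\dfrac{K-M}{K+M}\Big)^2, & K\le 2L+M\end{cases}\tag{1}
$$
once each dataset has a large constant number of copies. It stays there until the number of copies is exponential in $M$.

### A. Related Works

Wan, Sun, Ji and Caire [2], [3] and Huang *et al.* [4] study fixed, mainly cyclic, assignments with stragglers. Zhang *et al.* [5] treat an arbitrary given assignment. These works draw the demand at random from a large field and allow decoding to fail with small probability. The demands that force the second line of (1) are degenerate, so a random draw almost never produces them.

Fixed assignments that serve *every* demand appear in Short-Dot [6], in gradient coding [7] for $L=1$, in Scheme 2 and the disjoint assignment of [1], and in the construction of Mathew and Krishnan [8]. Without stragglers, none of these has rate below $\min\{K,LK/M\}$. The converse in [8] shows that $LK/M$ is optimal in its model when $K$ is sufficiently large compared with the number of workers. This agrees with (1) for $L\ll M$. When $L=M\le K/3$, the rate (1) is half of $\min\{K,LK/M\}$. The multi-user extension [9] of [1] again designs the assignment jointly with the transmissions.

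Several tools are borrowed. Column partitioning and the counting argument behind our converse come from [1]. Cyclic windows are standard in [6], [7], and delivering combinations that were not requested is the virtual-demand idea of [1], [2]. Lemma 2 is due to Hollmann and Tolhuizen [10]. The convexity step in Lemma 5 is of the kind introduced by Han [11].

### B. Contributions

All results concern linear coding without subpacketization.

- Theorem 1 gives an assignment and a delivery scheme that serve every demand over every field. A long combination must be split among several servers, and we use the extra messages to carry side information that shortens the remaining combinations.
- Theorem 2 gives a converse. A demand may ask for some outputs individually, which wastes the capacity spent on them. A subexponential family of servers cannot avoid these outputs.
- Theorem 3 shows that both bounds are within $1\pm\varepsilon$ of (1) when $L,M\ge c$ and $c\le NM/K\le e^{M/c}$. Corollary 1 deduces the sharp asymptotic price $9/8$ over large or infinite fields.
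- Theorem 4 shows that exponentially many servers do beat the second line of (1) when $L$ and $M$ are proportional to $K$. Theorem 5 gives the exact number of servers needed for rate $L$ when $K\le L+M-1$. The optimal rate in the rest of the exponential range is left open.

### C. Organization

Section II states the problem. Section III presents the scheme, and Section IV proves the converse and compares the bounds. Section V treats exponentially many servers.

### D. Notations and Definitions

We write $[n]=\{1,\dots,n\}$. Vectors are rows, and $\mathbf e_k$ is the $k$th unit vector. For $S\subseteq[K]$, $\mathbb F^S$ is the space of vectors supported on $S$, and $\mathbf W_S$ consists of the columns of $\mathbf W$ indexed by $S$. Codimensions are taken in $\mathbb F^K$. The field $\mathbb F$ has $q$ elements. If it is infinite, every $\log_q$ term is read as $0$. Constants in $O(\cdot)$ are absolute.

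## II. System Model and Problem Formulation

Let $1\le L,M\le K$. We keep the model of [1], but the assignment now precedes the demand.

*Computing phase:* Server $n\in[N]$ receives a set $\mathcal M_n\subseteq[K]$ with $|\mathcal M_n|\le M$ and computes $f_k(W_k)$ for $k\in\mathcal M_n$. We call $r=NM/K$ the *redundancy*.

*Demand phase:* The user announces $\mathbf D\in\mathbb F^{L\times K}$ and wants $\mathbf D[f_1(W_1),\dots,f_K(W_K)]^{\intercal}$. Let $\mathcal D$ be the row space of $\mathbf D$. Its elements are called *words*. In the worst case we may assume $\dim\mathcal D=L$.

*Communication phase:* Each server sends any number of linear combinations of its outputs, possibly none. We identify such a *transmission* with its coefficient vector, which lies in some $\mathbb F^{\mathcal M_n}$. A vector is *delivered* if it lies in the span of the transmissions sent.

Let $R_{\mathbf D}(\mathcal M)$ be the least number of transmissions that deliver $\mathcal D$. We study
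$$R^{\rm ag}(K,L,M,N)=\min_{\mathcal M}\max_{\mathbf D}R_{\mathbf D}(\mathcal M).$$
This is nonincreasing in $N$. For $N=\binom KM$ it equals the demand-dependent optimum $R^*(K,L,M)$ of [1].

Both of our bounds lead to the same optimization. For $0<\mu\le1$, put
$$\varphi(s)=s+\frac{(L-s)(K-s)}{L-s+\mu(K-s)},\qquad \Phi(K,L,\mu)=\max_{0\le s\le L}\varphi(s),$$
where $s$ is real and $\varphi(L)=L$.

**Lemma 1.** *We have $\Phi(K,L,M/K)=\bar R(K,L,M)$ and*
$$\max\Big\{L,\frac{LK}{L+M}\Big\}\le\bar R\le\min\Big\{K,\frac{LK}{M}\Big\}.$$
*The function $\Phi$ is homogeneous of degree one in $(K,L)$ and nondecreasing in $L$. For $p\le\mu$, it satisfies $\Phi(K,L,p)\le(\mu/p)\Phi(K,L,\mu)$.*

*Proof.* The case $L=K$ is immediate. Otherwise put $n=K-L$ and $y=K-s\in[n,K]$. Then
$$K-\varphi(s)=\frac{\mu y^2}{(1+\mu)y-n}.$$
The reciprocal of this is a strictly concave quadratic in $1/y$. Hence $\varphi$ has its unique maximum at $y=\min\{K,2n/(1+\mu)\}$, and substitution gives (1). The lower bounds on $\bar R$ are $\varphi(L)$ and $\varphi(0)$. The remaining claims follow termwise from the definition. ∎

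## III. Achievability

**Theorem 1.** *Let $m,b,h$ be positive integers with $K=mb$, $h\le m$ and $M\ge(h+2)b$. Over every field, there is an assignment with at most $m^5$ servers that serves every demand at rate at most*
$$\Big(1+\frac1h\Big)\Phi\Big(K,L,\frac hm\Big)+6m^3.\tag{2}$$
*If no nonzero word is supported on a server, $\Phi$ may be replaced by $\max\{L,LK/(L+hb)\}$.*

The proof occupies this section.

### A. Task Assignment

Divide $[K]$ into *cells* $P_1,\dots,P_m$ of size $b$, arranged on a circle. An *arc of length $x$* is a union of $x$ consecutive cells.

Given an arc of length $x\ge h$, close it into a circle by letting its first cell follow its last. Its $x$ *windows* are the unions of $h$ consecutive cells on this circle. Each cell of the arc lies in $h$ cyclically consecutive windows.

For every arc of length at least $h$, every window of it and every two cells, create a server holding the window and the two cells. This gives at most $m^2\cdot m\cdot m^2$ servers, each holding at most $M$ datasets.

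### B. Two Delivery Lemmas

**Lemma 2** ([10]). *For $1\le h\le x$, over every field, there is an $h\times x$ matrix in which any $h$ cyclically consecutive columns are independent.*

*Proof.* Use induction on $x$. For $h=x$, take the identity. For $h\le x/2$, take the matrix for $(h,x-h)$ and prepend a copy of its first $h$ columns. For $x/2<h<x$, take a parity-check matrix of the code generated by the matrix for $(x-h,x)$. This works because the complement of an information set is an information set of the dual code. ∎

The next lemma delivers $h$ words with $x$ transmissions and leaves $x-h$ *slots* for side information.

**Lemma 3.** *Let $\mathbf W$ be an $h\times K$ matrix supported on an arc of length $x\ge h$. There are vectors $\mathbf u_1,\dots,\mathbf u_{x-h}$ with the following property. For any cell $P$ and any $\mathbf z_1,\dots,\mathbf z_{x-h}\in\mathbb F^P$, some $x$ transmissions deliver the rows of $\mathbf W$ and all the vectors $\mathbf u_i+\mathbf z_i$.*

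*Proof.* Take $\mathbf G$ from Lemma 2 and index its columns by the windows. Each dataset of the arc lies in $h$ consecutive windows. We can therefore solve $\mathbf G\mathbf A=\mathbf W$ column by column, with each row of $\mathbf A$ supported on its window.

Complete $\mathbf G$ to an invertible matrix $\mathbf H=\binom{\mathbf G}{\mathbf G'}$, and let the $\mathbf u_i$ be the rows of $\mathbf G'\mathbf A$. Let $\mathbf Z$ have rows $\mathbf z_i$, and send the rows of $\mathbf A+\mathbf H^{-1}\binom{\mathbf 0}{\mathbf Z}$. Each is supported on a window together with $P$. Multiplying by $\mathbf H$ recovers the required vectors. ∎

**Example 1.** Let $h=1$, and let a word $\mathbf w=\mathbf w_1+\mathbf w_2$ occupy two adjacent cells. Two servers send $\mathbf w_1+\mathbf z$ and $\mathbf w_2-\mathbf z$, where $\mathbf z$ is supported on a third cell. The user obtains $\mathbf w$, and also learns $\mathbf w_1+\mathbf z$ at no extra cost.

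The second delivery lemma handles vectors that extend beyond an arc.

**Lemma 4.** *Let $S$ be an arc of length $j\ge h$, and let $O\subseteq[K]\setminus S$. Let $\mathbf W$ be an $\ell\times K$ matrix supported on $S\cup O$, with $\operatorname{rank}\mathbf W_O=\ell$ and $|O|\le j\ell/h$. Then at most $j\ell/h+4m^3$ transmissions deliver the rows of $\mathbf W$.*

*Proof.* Choose $I\subseteq O$ with $\mathbf W_I$ invertible, and put $J=O\setminus I$. Then $|J|\le(j-h)\ell/h$. Let $\omega_a=|J\cap P_a|/|J|$, or let $\omega$ be any probability vector if $J=\varnothing$. For $\beta=(a,a')\in[m]^2$, set
$$n_\beta=\big\lceil |I\cap P_a|\,\omega_{a'}/h\big\rceil .$$
Then
$$\sum_{a'}hn_\beta\ge|I\cap P_a|,\qquad \sum_a(j-h)n_\beta\ge|J\cap P_{a'}|,\qquad \sum_\beta n_\beta\le \ell/h+m^2.$$
Hence $O$ can be partitioned into sets $O_\beta\subseteq P_a\cup P_{a'}$, each with at most $hn_\beta$ elements of $I$ and at most $(j-h)n_\beta$ elements of $J$. Append zero columns to $\mathbf W_{O_\beta}$ to obtain an $\ell\times jn_\beta$ matrix $\mathbf B_\beta$.

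Take invertible $jn_\beta\times jn_\beta$ matrices $\mathbf Z_\beta$, to be chosen below. The decoding matrix $\mathbf C$ is the horizontal concatenation of the $\mathbf B_\beta\mathbf Z_\beta$. The encoding matrix $\mathbf A$ has a block of $jn_\beta$ rows for each $\beta$. On $O_\beta$, this block consists of the first $|O_\beta|$ columns of $\mathbf Z_\beta^{-1}$. It vanishes outside $S\cup O_\beta$. Thus $\mathbf C\mathbf A_O=\mathbf W_O$.

Allot $n_\beta$ rows of block $\beta$ to each window of $S$. Within $S$, a row may be nonzero only on its window, so every row is a transmission.

For a cell $P\subseteq S$, let $\mathbf C^P$ consist of the columns of $\mathbf C$ belonging to rows whose window contains $P$. There are $hn_\beta$ such columns from each block. Put $\delta_P=\ell-\operatorname{rank}\mathbf C^P$. We can choose $\mathbf A_P$ so that $\mathbf W_P-\mathbf C\mathbf A_P$ has rank at most $\delta_P$, and then send this difference with $\delta_P$ transmissions supported on $P$. The total number of transmissions is at most
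$$j\ell/h+m^3+\sum_P\delta_P.$$

It remains to make $\sum_P\delta_P\le3m^3$. For each $P$, some choice of the $\mathbf Z_\beta$ places all columns of $\mathbf W_I$ in $\mathbf C^P$. Over an infinite field, a generic choice therefore gives $\delta_P=0$ for all $P$ at once.

Over $\mathbb F_q$, first let the $\mathbf Z_\beta$ be independent and uniform among all square matrices. Fix $\mathcal Q\subseteq[m]^2$ and put $n_{\mathcal Q}=\sum_{\beta\in\mathcal Q}n_\beta$. Consider the vectors $\mathbf y\in\mathbb F^\ell$ for which $\mathbf y\mathbf B_\beta\ne\mathbf 0$ exactly when $\beta\in\mathcal Q$. There are at most $q^{hn_{\mathcal Q}}$ of them, because $\mathbf y\mathbf W_I$ determines $\mathbf y$. Each satisfies $\mathbf y\mathbf C^P=\mathbf 0$ with probability $q^{-hn_{\mathcal Q}}$. Summing over $\mathcal Q$ gives $\mathbb E\,q^{\delta_P}\le2^{m^2}$.

A uniform square matrix is invertible with probability greater than $1/4$. Conditioning on the invertibility of all $\mathbf Z_\beta$ therefore gives $\mathbb E\,q^{\delta_P}\le8^{m^2}$. By Jensen's inequality, $\mathbb E\,\delta_P\le3m^2$, so a suitable choice exists. ∎

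### C. Short Words and Side Information

Let $\mathcal D_x$ be the span of the words supported on arcs of length $x$. Put
$$\ell_x=\dim\mathcal D_x,\qquad x_i=\min\{x:\ell_x\ge i\}\quad(i\in[L]).$$
By successive extension, $\mathcal D$ has a basis $\mathbf w_1,\dots,\mathbf w_L$ in which $\mathbf w_i$ is supported on an arc of length $x_i$, and the first $\ell_x$ vectors span $\mathcal D_x$.

For a subspace $\mathcal U$, let $E_x(\mathcal U)$ be the average of $\operatorname{codim}(\mathcal U+\mathbb F^S)$ over the $m$ rotations of an arc $S$ of length $x$. The quantity $\rho_x=E_x(\mathcal D)$ will measure how much side information is needed.

**Lemma 5.** *For $0\le j<m$, put $z_i=\min\{x_i-1,j\}$. Then*
$$\rho_j\le(m-j)\Big(b-\sum_{i=1}^L\frac1{m-z_i}\Big).$$

*Proof.* The function $S\mapsto\operatorname{codim}(\mathcal U+\mathbb F^S)$ is supermodular. Applying this to an arc and its rotation by one cell shows that $E_x(\mathcal U)$ is convex in $x$. Since $E_m(\mathcal U)=0$, the ratio $E_x(\mathcal U)/(m-x)$ is nonincreasing for $x<m$.

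If $\mathcal D_x\subseteq\mathcal U\subseteq\mathcal D$, then $\mathcal U\cap\mathbb F^S=\mathcal D_x\cap\mathbb F^S$ for every arc $S$ of length $x$. Consequently
$$E_x(\mathcal U)=E_x(\mathcal D_x)-(\dim\mathcal U-\ell_x).$$

Put $g_x=E_x(\mathcal D_x)/(m-x)$, so that $g_0=b$. For $x<j$, these two facts give
$$g_{x+1}\le\frac{E_x(\mathcal D_{x+1})}{m-x}=g_x-\frac{\ell_{x+1}-\ell_x}{m-x}.$$
Also $\rho_j/(m-j)=g_j-(L-\ell_j)/(m-j)$. Summing proves the lemma. ∎

### D. Delivery

For $h\le j\le m$, define
$$\Gamma_j=\frac1h\sum_{i=1}^L\max\{h,\min\{x_i,j\}\}.$$

**Lemma 6.** *If $\Gamma_j\ge L+\rho_j$, then at most $\Gamma_j+6m^3$ transmissions deliver $\mathcal D$.*

*Proof.* Choose an arc $S$ of length $j$ with $\operatorname{codim}(\mathcal D+\mathbb F^S)\le\rho_j$. Put
$$\ell=L-\ell_j,\qquad \sigma=\frac1h\sum_{i\le\ell_j}\big(\max\{h,x_i\}-h\big).$$
Then $\Gamma_j=\ell_j+\sigma+j\ell/h$, and the hypothesis says $\rho_j\le\sigma+(j-h)\ell/h$.

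*Step 1: Short words.* For $i\le\ell_j$, place $\mathbf w_i$ on an arc of length $\max\{h,x_i\}$. Divide the words on each arc into groups of $h$, padding the last group with zeros. At most $m^2$ groups are padded. Lemma 3 delivers $\mathcal D_j$ with at most $\ell_j+\sigma+m^3$ transmissions and provides at least $\sigma$ slots.

*Step 2: Filling the slots.* We build a space $\mathcal V$ of delivered vectors, starting from $\mathcal V=0$, and write $\mathcal U=\mathcal D+\mathbb F^S+\mathcal V$. Process the groups in turn, as long as $\mathcal U\ne\mathbb F^K$.

For each group, choose a cell $P$ with $\mathbb F^P\not\subseteq\mathcal U$. At each slot, if possible, take $k\in P$ with $\mathbf e_k\notin\mathcal U$. At least one of $\mathbf u_i$ and $\mathbf u_i+\mathbf e_k$ lies outside $\mathcal U$. Deliver that vector and add it to $\mathcal V$.

A slot is lost only if $\mathbb F^P$ becomes contained in $\mathcal U$ during its group. This happens at most once per cell, so at most $m^2$ slots are lost. At the end,
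$$\operatorname{codim}\mathcal U\le\max\{0,\rho_j-\sigma+m^2\}.$$
Now send at most $m^2$ unit vectors, each outside the current $\mathcal U$, and add them to $\mathcal V$. This achieves
$$\operatorname{codim}\mathcal U\le(j-h)\ell/h,\qquad \mathcal V\cap(\mathcal D+\mathbb F^S)=0.$$

*Step 3: Long words.* The space $\mathcal K=\mathcal D_j+\mathcal V$ has been delivered. The last identity and $\mathcal D\cap\mathbb F^S\subseteq\mathcal D_j$ imply
$$\mathcal D\cap(\mathcal K+\mathbb F^S)=\mathcal D_j.$$
Hence the $\ell$ remaining basis words are independent in $\mathbb F^K/(\mathcal K+\mathbb F^S)$. This quotient has dimension $\ell+\operatorname{codim}\mathcal U\le j\ell/h$.

Choose $O\subseteq[K]\setminus S$ whose unit vectors form a basis of the quotient. Modulo $\mathcal K$, the remaining words equal vectors supported on $S\cup O$ with independent restrictions to $O$. Lemma 4 delivers them with at most $j\ell/h+4m^3$ transmissions. Adding the three steps gives the claim. ∎

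*Proof of Theorem 1.* Let $j^*\ge h$ be the smallest index satisfying the hypothesis of Lemma 6. It exists because $\rho_m=0$ and $\Gamma_m\ge L$. We must bound $\Gamma_{j^*}$, and there is nothing to prove if it equals $L$.

Otherwise $j^*>h$, since $\Gamma_h=L$. For $j=j^*-1$, we have
$$L\le\Gamma_j<L+\rho_j.\tag{3}$$
Let $s$ be the number of indices with $x_i\le h$. Then $s<L$. Put $L'=L-s$ and $K'=K-s$. Let $\bar z\in[h,j]$ be the mean of $z_i=\min\{x_i-1,j\}$ over the other $L'$ indices. Then
$$\Gamma_{j^*}=s+\frac{L'(\bar z+1)}h,\qquad \Gamma_j\ge s+\frac{L'\bar z}h.\tag{4}$$

In Lemma 5, each of the first $s$ terms of the sum is at least $1/m$. Applying Jensen's inequality to the others gives
$$\rho_j\le(m-j)\Big(\frac{K'}m-\frac{L'}{m-\bar z}\Big)\le K'\Big(1-\frac{\bar z}m\Big)-L'.$$
The second inequality uses $\bar z\le j$ and the positivity of the bracket, which follows from (3).

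Combining this with (3) and (4) yields $L'\bar z/h<K'(1-\bar z/m)$. Equivalently,
$$\frac{\bar z}{h}<\frac{K'}{L'+(h/m)K'}.$$
Since $\bar z+1\le(1+1/h)\bar z$, we obtain $\Gamma_{j^*}\le(1+1/h)\varphi(s)$ with $\mu=h/m$. This proves (2). If no nonzero word is supported on a server, then $s=0$, which proves the last statement. ∎

## IV. Converses and Optimality

### A. Converse

**Theorem 2.** *Let an assignment with $N$ servers have worst-case rate $R$. Let $0\le s<L$ be an integer. Suppose that $B\subseteq[K]$ has size $K-s$ and that $|\mathcal M_n\cap B|\le M'$ for all $n$. Then*
$$R\ge s+\frac{(L-s)(K-s)}{L-s+M'+\log_qN}.\tag{5}$$
*Moreover,*
$$R^{\rm ag}\ge\frac{LK}{L+M+\log_q(e(1+r))}\tag{6}$$
*and*
$$R^{\rm ag}\ge\bar R-1-\frac K{4M}\Big(\sqrt{\tfrac12M\ln(2N)}+\log_qN\Big).\tag{7}$$

*Proof.* Put $L'=L-s$, $K'=K-s$ and $R'=R-s$. Given any $\mathbf D'\in\mathbb F^{L'\times K'}$, demand the $s$ vectors $\mathbf e_k$ with $k\notin B$, together with the rows of $\mathbf D'$ placed on $B$.

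The span of the transmissions has dimension at most $R$ and contains these $s$ unit vectors. Its restriction to $B$ therefore has dimension at most $R'$, and is spanned by at most $R'$ restricted transmissions. Thus $\mathbf D'=\mathbf C'\mathbf A'$, where $\mathbf A'$ has $R'$ rows, each supported on some $\mathcal M_n\cap B$.

Once the multiset of servers for these rows is chosen, $\mathbf C'$ and $\mathbf A'$ have at most $R'(L'+M')$ free entries. Over $\mathbb F_q$, counting gives
$$q^{L'K'}\le\binom{N+R'-1}{R'}q^{R'(L'+M')}.\tag{8}$$
The binomial coefficient is at most $N^{R'}$, which proves (5).

Over an infinite field, suppose $R'(L'+M')<L'K'$. Each choice of servers then confines $\mathbf D'$ to the zero set of a nonzero polynomial. Finitely many such sets cannot cover all matrices, so (5) holds there too.

For (6), take $s=0$ and $M'=M$. The all-ones word forces $R\ge K/M$. The binomial coefficient in (8) is then at most $(e(1+N/R))^R\le(e(1+r))^R$.

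For (7), put $\mu=M/K$ and choose $B$ uniformly among sets of size $K'$. Hoeffding's inequality for sampling without replacement [12] gives
$$\Pr\{|\mathcal M_n\cap B|\ge\mu K'+t\}\le e^{-2t^2/M}.$$
For $t=\sqrt{M\ln(2N)/2}$, a union bound provides a set $B$ with $M'\le\mu K'+t$. With $\Delta=t+\log_qN$, inequality (5) gives
$$R\ge\varphi(s)-\frac{L'K'\Delta}{(L'+\mu K')^2}\ge\varphi(s)-\frac{\Delta}{4\mu}.$$
This also holds for $s=L$, since $R\ge L$. Finally, $\varphi(s)-s$ is nonincreasing, so rounding the maximizing $s$ down loses at most $1$. ∎

### B. Asymptotic Optimality

**Theorem 3.** *There is an absolute constant $c_0$ such that the following holds over every field. Let $0<\varepsilon<1$, $c=c_0\varepsilon^{-10}$ and $c\le L,M\le K$.*

1. *If $r\ge c$, then $R^{\rm ag}\le(1+\varepsilon)\bar R$.*
2. *If $r\le e^{M/c}$, then $R^{\rm ag}\ge(1-\varepsilon)\bar R$.*

*Proof of 1.* Put $h=\lceil20/\varepsilon\rceil$. If $L\ge hM$, use a disjoint assignment and send every output. The rate is $K\le(1+1/h)\bar R$ by Lemma 1.

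Now let $L<hM$. If $K\ge2L+M$, split the library into at most $K/M$ parts, with sizes in $[2L+M,\,2(2L+M))$. Serve the parts separately and add the results. The values of $\bar R$ add, because the first line of (1) applies to every part. It therefore suffices to treat $K\le6hM$ with $O(h^{10})$ servers.

Take $b=\lfloor M/(h+2)\rfloor\ge h$ and $m=\lceil K/b\rceil$. Then $h\le m=O(h^2)$. Pad the demand with zero columns to length $\tilde K=mb\le(1+1/h)K$. The numbers $p=h/m$ and $\mu=M/K$ satisfy
$$1\le\frac\mu p=\frac M{hb}\cdot\frac{\tilde K}K\le\Big(1+\frac1h\Big)^4.$$
By Lemma 1,
$$\Phi(\tilde K,L,p)\le\frac{\tilde K}K\Phi(K,L,p)\le\Big(1+\frac1h\Big)^5\bar R.$$
Theorem 1 now gives rate at most $(1+1/h)^6\bar R+O(h^6)$ with $O(h^{10})$ servers. Since $\bar R\ge L\ge c$, this is at most $(1+\varepsilon)\bar R$ for large $c_0$.

*Proof of 2.* We have $\log_q(e(1+r))\le5M/c$, so (6) gives
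$$R^{\rm ag}\ge\Big(1-\frac5c\Big)\frac{LK}{L+M}.$$
This suffices if $K\ge2L+M$. It also suffices if $L/M\notin[\varepsilon/2,2/\varepsilon]$, because Lemma 1 then gives $\bar R\le(1+\varepsilon/2)LK/(L+M)$.

In the remaining case, $K\le(5/\varepsilon)\min\{L,M\}$. Hence
$$\ln(2N)\le M/c+\ln(10/\varepsilon)\le 11M/(\varepsilon c).$$
The loss in (7) is then $1+O(L\varepsilon^{-3/2}c^{-1/2})$. For large $c_0$, this is at most $\varepsilon L\le\varepsilon\bar R$. ∎

**Corollary 1.** *In the setting of Theorem 3, let $r\ge c$. Suppose that $\mathbb F$ is infinite or $q\ge(eK/M)^{1/\varepsilon}$. Then*
$$R^{\rm ag}\le\tfrac98(1+\varepsilon)^2R^*,$$
*and the factor $9/8$ can be omitted if $K\ge2L+M$. For $(K,L,M)=(3n,2n,n+1)$, with $N\to\infty$ and $\ln N=o(n)$, the ratio $R^{\rm ag}/R^*$ tends to $9/8$ over every field.*

*Proof.* Apply (5) with $s=0$ and $N=\binom KM\le(eK/M)^M$. This gives
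$$(1+\varepsilon)R^*\ge\max\{L,LK/(L+M)\}.$$
We compare $\bar R$ with this maximum. They agree if $K\ge2L+M$, and also if $M=K$. Otherwise put $\lambda=L/K$, $\mu=M/K$ and $\theta=((1-\mu)/(1+\mu))^2$, so that $\bar R/K=\theta+(1-\theta)\lambda$.

For $(1-\mu)/2\le\lambda\le1-\mu$, the ratio is $(\theta+(1-\theta)\lambda)(1+\mu/\lambda)$. This is convex in $\lambda$ and equals $1$ at the left endpoint. For $\lambda\ge1-\mu$, the ratio is decreasing. Its maximum is therefore at $\lambda=1-\mu$, where it equals
$$1+\frac{\mu(1-\mu)}{(1+\mu)^2}=\frac98-\frac{(1-3\mu)^2}{8(1+\mu)^2}.$$

For the last statement, $K=L+M-1$, so $R^*=L=2n$ by [1, Theorem 1]. Theorem 3 gives $R^{\rm ag}=(9/4+o(1))n$. ∎

**Example 2.** The table lists rates divided by $n$, as $n\to\infty$, with $N\to\infty$ and $\ln N=o(n)$ in the last column.

| $(K,L,M)$ | Earlier fixed assignments | Scheme 1 of [1], demand known | $R^{\rm ag}$ |
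|---|---|---|---|
| $(3n,n,n)$ | $3$ | $2$ | $3/2$ |
| $(3n,2n,n+1)$ | $3$ | $2$ | $9/4$ |

In the first row, the fixed assignment also improves on Scheme 1, which loses through rounding.

## V. Tradeoff Between Rate and Number of Servers

The upper limit on $r$ in Theorem 3 cannot be removed. In the second regime of (1), every positive exponential growth rate of $N$ gives a strict improvement.

**Theorem 4.** *Fix $\lambda,\mu\in(0,1)$ and $0<\tau<\min\{2\lambda+\mu-1,\,1-\mu\}$. Let $K\to\infty$ with $L/K\to\lambda$ and $M/K\to\mu$, and put $t=\lfloor\tau K\rfloor$. Over every field, $N=K\sum_{i\le t}\binom Ki$ servers achieve*
$$\frac{R^{\rm ag}}K\le\max\Big\{\frac\lambda{\lambda+\mu},\ \lambda+(1-\lambda)\Big(\frac{1-\tau-\mu}{1-\tau+\mu}\Big)^2\Big\}+o(1).$$
*This maximum is strictly smaller than $\lim\bar R/K$.*

*Proof.* For each $I\subseteq[K]$ with $|I|\le t$, install the assignment of Theorem 1 on $[K]\setminus I$, padded as necessary. Use
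$$m=\lfloor K^{1/5}\rfloor,\qquad b=\lceil(K-|I|)/m\rceil,\qquad h=\lfloor M/b\rfloor-2.$$
Then $h\to\infty$, $hb=M-o(K)$ and $m^3=o(K)$.

Let $\mathcal T$ be the span of all words supported on a server, and put $s=\min\{t,\dim\mathcal T\}$. Send $s$ independent words of this kind. Choose a set $I$ of $s$ coordinates on which they are independent. It remains to deliver the space $\mathcal D'$ of words vanishing on $I$, which has dimension $L-s$. We use the servers installed for $I$.

If $s=t$, Theorem 1 gives total rate at most $t+\bar R(K-t,L-t,M)+o(K)$. The second line of (1) applies, and gives the second term of the maximum.

If $s<t$, then $\mathcal D'\cap\mathcal T=0$, so the last statement of Theorem 1 applies. Up to $o(K)$, the total rate is at most
$$\max\Big\{L,\ K-\frac{M(K-s)}{L+M-s}\Big\}\le\max\Big\{L,\frac{LK}{L+M}\Big\}.$$
This is also within the stated bound.

For strictness, the second term is below $\lim\bar R/K$ because $\tau>0$. The first term corresponds to $s=0$ in Lemma 1, whose unique maximizer is positive when $2\lambda+\mu>1$. ∎

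When $K\le L+M-1$, the demand-dependent optimum is $L$, and the cost of matching it can be found exactly. Let $\mathrm{Cov}(v,k,t)$ be the classical covering number [13]. This is the least number of $k$-subsets of $[v]$ such that every $t$-subset lies in one of them.

**Theorem 5.** *Let $K\le L+M-1$. Over every field, $R^{\rm ag}(K,L,M,N)=L$ if and only if $N\ge\mathrm{Cov}(K,M,K-L+1)$.*

*Proof.* As in [1, Lemma 1], the rows of the reduced echelon form of $\mathbf D$ have weight at most $K-L+1$. A covering design makes each row a transmission.

Conversely, take any $B$ of size $K-L+1$. Demand the all-ones vector on $B$ and the vectors $\mathbf e_k$ with $k\notin B$. At rate $L$, the transmissions form a basis of $\mathcal D$. One of them is nonzero on $B$, and hence on all of $B$. Some server must therefore hold $B$. ∎

In particular, when $K=L+M-1$, all $\binom KM$ servers are needed.

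## VI. Conclusions

For linear schemes without subpacketization, we determined the asymptotically optimal rate of a task assignment made before the demand. The result holds over every field, for large $L$ and $M$, and for redundancy between a large constant and $e^{o(M)}$. The formula changes at $K=2L+M$, where it becomes profitable for the worst-case demand to request some outputs individually. Over large fields, the resulting asymptotic loss is at most one eighth of the optimal rate.

Three questions remain. The constant $c=O(\varepsilon^{-10})$ is large, and its true order is unknown. For $N=e^{\nu K}$, inequality (5) and Theorem 4 bound the rate, but we have not determined it. Finally, our scheme lets the demand decide how many messages each server sends, and we do not know whether the second line of (1) is achievable when these numbers are also fixed in advance.
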